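# Convex Fitting of Persistence Diagrams: Sharp Limits on the Stability of B-spline Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistence B-spline grids represent a persistence diagram by the control values of a fitted surface. They were proposed as a route to stability in all Wasserstein distances, which additive representations cannot have. We determine how far this route leads when least squares is replaced by arbitrary convex losses, one for each site. Consider fits with a ridge penalty that reproduce the persistence of an isolated feature, of any allowed multiplicity, within a small error $\varepsilon$. On a fixed grid, their optimal $p$-Wasserstein Lipschitz constant on diagrams with at most $k$ points has order $\sqrt{\min\{p,\log k\}/\varepsilon}$. We also find the exact order in the grid size. For any finite, strictly convex penalty, a fit that locates features is at best $1/2$-Hölder for the bottleneck distance on diagrams of unbounded size. The same holds for every nonconstant fit if the penalty is also differentiable. One-sided power losses attain both limits.

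## 1. Introduction

Learning from persistence diagrams (PDs) usually begins with a map to a vector space, and this map should not amplify small errors. Many common maps add up one contribution per point. Reininghaus et al. (2015) showed that a nontrivial map of this kind is not Lipschitz for the $p$-Wasserstein distance $W_p$ when $p>1$.

The *persistence B-spline grid* (PB) of Anonymous (n.d.) was designed to avoid this obstruction. It attaches an eminence value to each point, fits a bicubic spline to these values by the least-squares iteration LSPIA, and returns the control values. That manuscript asserts stability for all $1\le p\le\infty$. A later version (Dong et al., 2019) claims it only for $p=1$. This leaves a question about the principle behind PB: how stable can a fitted surface be, if we are free to choose what the fit minimizes?

**Related Work.** Linear representations of PDs are studied by Divol & Lacombe (2021) and Skraba & Turner (2020). On diagrams with $k$ points, their $W_p$ constants necessarily grow like $k^{1-1/p}$ (see Bagchi et al., 2026). Stability beyond $p=1$ is available from sorting and pooling. Examples are tropical coordinates (Kališnik, 2019), landscapes with a suitable ground metric (Bubenik, 2026), and $p$-sums of hat functions (Bagchi et al., 2026). These results do not cover maps defined by a fitting problem.

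We use several ideas from other fields. One-sided power losses appear in support vector machines (Cortes & Vapnik, 1995). Square-root upper bounds for perturbed convex problems are classical (Daniel, 1974; Attouch & Wets, 1993). Nearly coincident constraints are known to destroy Lipschitz dependence for the smallest enclosing disk (Bespamyatnikh et al., 2000). Our task is to show that no choice of loss removes this effect, and to measure how much a good choice reduces it. Our last proof sums boundary terms over small rectangles, a device familiar from the study of Hölder maps that factor through trees (Züst, 2015).

**Our Contribution.** We study all fits that minimize a finite, strictly convex penalty plus a sum of convex losses of the fitted values. The loss may depend on the site in any way.

- For the ridge penalty and a prescribed small error on isolated features, we find the optimal Lipschitz constant into Euclidean space. The result is sharp up to absolute factors in $p$, the number of points, the grid size and the error (Theorem 4.1).
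- In particular, fitting can be $W_p$-stable uniformly in $k$ for each finite $p$. For the bottleneck distance, the optimal growth in this class is $\sqrt{\log k}$, compared with $k$ for additive maps.
- Other penalties cannot give bottleneck stability uniformly in $k$. The best Hölder exponent is exactly $1/2$ among fits that locate features, and among nonconstant fits with a differentiable penalty (Theorem 4.2).

## 2. Background

We use normalized birth-persistence coordinates $x=(s,t)\in\Omega=[0,1]^2$. The *diagonal* is the side $t=0$. A PD is a finite multiset of points of $\Omega$ with $t>0$. We write $nx$ for $n$ copies of $x$, and $+$ for union with multiplicity. The norm $|\cdot|$ is Euclidean. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Definition 2.1.** A *matching* of $D$ and $D'$ is a bijection between them after diagonal points have been added to both. If its displacement vectors are $e_l$, put $\|e\|_p=(\sum_l|e_l|^p)^{1/p}$, with a maximum when $p=\infty$. Then $W_p(D,D')$ is the least value of $\|e\|_p$, and $W_\infty$ is the *bottleneck distance*.

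The usual ground metric gives the same distances up to constant factors. Note that $W_\infty\le1$.

Fix $h\ge8$ and divide $\Omega$ into $h\times h$ equal closed cells. Let $b(x)\in\mathbb R^r$, where $r=(h+3)^2$, be the vector of clamped uniform bicubic B-splines. A control vector $\theta$ defines the surface $x\mapsto b(x)\cdot\theta$. We need three standard facts.

- **(B1)** The $b_i$ are nonnegative and sum to one. Each is supported on at most $4\times4$ cells, and all but 16 vanish on any given cell. Hence $1/4\le|b|\le1$.
- **(B2)** The map $b$ is $C^2$, and $\sum_i|\nabla b_i|\le Ch$.
- **(B3)** The functions $1,s,t$ are splines. Hence $b(x)$ and $b(x')$ are linearly independent when $x\ne x'$.

A cell $[\frac ih,\frac{i+1}h]\times[\frac jh,\frac{j+1}h]$ is *regular* if $3\le i,j\le h-4$ and $j\ge h/4$. The clamping does not affect the basis on such a cell.

## 3. Method and Algorithm

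### 3.1. Convex Fits

**Definition 3.1 (Convex Fit).** For each $x$ off the diagonal, let $\ell_x:\mathbb R\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Let $R:\mathbb R^r\to\mathbb R$ be strictly convex, with minimum $R(0)=0$. The associated *convex fit* is

$$F(D)=\operatorname*{argmin}_{\theta}\Big(R(\theta)+\sum_{x\in D}\ell_x\big(b(x)\cdot\theta\big)\Big),\tag{1}$$

where the minimum is required to be finite and attained for every $D$. It is a *ridge fit* if $R(\theta)=|\theta|^2/2$.

No regularity in $x$ is assumed, so arbitrary site weights, target values and hard constraints are allowed. The ridge penalty is the one implicit in PB, because the limit of LSPIA is the least-squares solution of minimum Euclidean norm (Dong et al., 2019). For the eminence value $t$, this limit is the ridge fit whose loss is zero at $t$ and infinite elsewhere.

**Definition 3.2.** A fit is *$\varepsilon$-accurate up to $k$* if

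$$|b(x)\cdot F(nx)-t|\le\varepsilon\qquad\text{for all }x=(s,t)\text{ with }t>0\text{ and all }1\le n\le k.$$

Its *stability constant* $L_{p,k}(F)$ is the supremum of $|F(D)-F(D')|/W_p(D,D')$ over distinct PDs with at most $k$ points.

Accuracy is thus required only on diagrams with a single site.

**Definition 3.3.** A fit *locates features* if the following two conditions hold.

- $F(\{x\})\ne0$ for every $x$ with $t=1$.
- There are two disjoint sets of coordinates, one supporting all vectors $F(nx)$ with $s=0$ and the other supporting all those with $s=1$.

Any fit that draws a nonzero, narrowly supported bump at an isolated feature has this property.

### 3.2. The Power Fit and Its Computation

**Definition 3.4 (Power Fit).** For $q\ge1$ and $0<\varepsilon\le1$, let $F_{q,\varepsilon}$ be the ridge fit with

$$\ell_x(y)=\psi(t-y),\qquad \psi(\rho)=\frac{256\,\varepsilon}{q+1}\Big(\frac{\rho_+}{\varepsilon}\Big)^{q+1},\qquad \rho_+=\max\{\rho,0\}.$$

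For $D=\{x_l\}$, its value $\theta$ is the unique solution of

$$\theta=\sum_l\alpha_l\,b(x_l),\qquad \alpha_l=\psi'(\rho_l),\qquad \rho_l=t_l-b(x_l)\cdot\theta.\tag{2}$$

As in LSPIA, it can be computed by spreading residuals over the control grid. Start from zero and repeat

$$\theta\leftarrow(1-\mu)\theta+\mu\sum_l\psi'\big(t_l-b(x_l)\cdot\theta\big)\,b(x_l).$$

For $k$ points and $\mu=(1+256qk\varepsilon^{-q})^{-1}$, this gradient step is a contraction of the nonnegative orthant. We make no claim about its speed.

## 4. Stability

We first bound the sensitivity of the power fit. Throughout, $J=\min\{k,h^2\}$.

**Lemma 4.1.** *Let $F=F_{q,\varepsilon}$.*

1. *We have $b(x)\cdot F(D)\ge t-\varepsilon$ for every $x=(s,t)\in D$, and $F$ is $\varepsilon$-accurate up to every $k$.*
2. *For every matching of two PDs with at most $k$ points,*
$$|F(D)-F(D')|\le Ch\,J^{\frac12-\frac1{2q}}\sqrt{q/\varepsilon}\;\|e\|_{2q}.$$
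3. *For all PDs, $|F(D)-F(D')|\le Ch^{3/2}\,W_\infty(D,D')^{1/2}$.*

In the other direction, we find two nearby clusters that compete for control of the surface. A displacement much smaller than their distance changes which of them dominates.

**Lemma 4.2.** *There is an absolute $\varepsilon_0\in(0,1)$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and let $P\ge1$ be an integer. Let $F$ be a ridge fit that is $\varepsilon$-accurate up to $4^P$, with $x\mapsto F(nx)$ continuous for $n\le4^P$. Then every regular cell contains PDs $D,D'$ of equal size, at most $4^P$, such that*

$$|F(D)-F(D')|\ge c\sqrt{\varepsilon/P},$$

*although some bijection between them moves every point by at most $C\varepsilon/(hP)$.*

Together, these lemmas determine the optimal constant.

**Theorem 4.1 (Optimal Wasserstein Stability).** *Let $h\ge8$, $k\ge4$, $0<\varepsilon\le\varepsilon_0$ and $1\le p\le\infty$. Put $\Lambda=\min\{p,\,1+\log_2(k/J)\}$. Then, up to absolute constant factors,*

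$$\inf_F L_{p,k}(F)\asymp h\,J^{(\frac12-\frac1p)_+}\sqrt{\frac{\Lambda}{\varepsilon}},$$

*where the infimum is over all ridge fits that are $\varepsilon$-accurate up to $k$. A power fit attains this order. For $p<\infty$, the single choice $q=\max\{1,p/2\}$ gives*

$$\sup_kL_{p,k}(F_{q,\varepsilon})\asymp h^{1+(1-2/p)_+}\sqrt{p/\varepsilon}.$$

The lower bound holds even when the losses are tuned to $p,k,h$ and $\varepsilon$. For fixed $h$, the orders in $p,k,\varepsilon$ are unchanged if vectors are measured in the $\ell_p$ norm, as they are in the PB manuscript.

We now allow any penalty and drop the accuracy requirement. Call $F$ *$\gamma$-Hölder* if there is an $L$ such that $|F(D)-F(D')|\le L\,W_\infty(D,D')^\gamma$ for all PDs.

**Lemma 4.3.** *Let $F$ be a $\gamma$-Hölder convex fit with $\gamma>1/2$. Then $\Theta(x)=\lim_nF(nx)$ exists, and it is continuous on $\Omega$ when set to zero on the diagonal. Suppose that $\Theta$ is nowhere zero on the top side of a rectangle $[s_1,s_2]\times[0,t_1]\subset\Omega$ with $s_1<s_2$. Then there are $x$ on its left side and $x'$ on its right side with $\Theta(x)=\Theta(x')\ne0$.*

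**Theorem 4.2 (Optimal Bottleneck Exponent).** *Let $F$ be a convex fit. Assume that $F$ locates features, or that $F$ is nonconstant and its penalty is differentiable. Then $F$ is not $\gamma$-Hölder for any $\gamma>1/2$. Every power fit satisfies both assumptions and is $1/2$-Hölder.*

Complete proofs follow the references.

## 5. Examples

### 5.1. Fitting from Both Sides

The power fit may lie above some data values. A close fit to all of them is also compatible with stability for finite $p$.

**Proposition 5.1.** *Delete from $b$ the $h+3$ functions that do not vanish identically on the diagonal. For $2\le p<\infty$ and $0<\varepsilon\le1$, take the ridge fit in this basis with $\ell_x(y)=\frac rp|(t-y)/\varepsilon|^p$. On every PD its residuals satisfy $\|\rho\|_p\le\varepsilon$. Moreover, $\sup_kL_{p,k}\le C_h\sqrt p/\varepsilon$, where $C_h$ depends only on $h$.*

The deleted functions vanish on regular cells, so the lower bound in Theorem 4.1 still applies. The factor $\sqrt p$ is therefore optimal for fixed $h$ and fixed $\varepsilon\le\varepsilon_0$. We do not claim that the factor $1/\varepsilon$ is optimal here.

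### 5.2. The Role of the Assumptions

The lower bounds are specific to fitting. Define $\theta_i(D)=\max_{x\in D}t\,b_i(x)/|b(x)|^2$, with value zero on the empty diagram. This map is exact on single-site diagrams. A matched pair affects at most 32 coordinates, each by at most $Ch|e_l|$, so $L_{p,k}\le ChJ^{(1/2-1/p)_+}$. The factor $\sqrt{\Lambda/\varepsilon}$ in Theorem 4.1 is thus a cost of the variational form.

Theorem 4.2 needs some nondegeneracy assumption. Take the hard constraints $b(x)\cdot\theta\ge t$ and the penalty $R(\theta)=|\theta|^2/2+r\operatorname{dist}(\theta,\mathbb R\mathbf 1)$. If $x^*\in D$ has the largest persistence $t^*$, then $rt^*b(x^*)\in\partial R(t^*\mathbf 1)$. Hence $F(D)=t^*\mathbf 1$. This fit is bottleneck Lipschitz, but all its surfaces are constant.

### 5.3. The Original Construction

PB uses the eminence value $\min\{n_x,M\}\,t$, where $n_x$ counts the points near $x$. This equals $Mt$ whenever all multiplicities are multiples of $M$. Suppose these values are used as targets in (1). Repeating every point $M$ times and dividing the output by $M$ then gives a convex fit in our sense, so this density term does not avoid the obstruction.

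LSPIA stopped after $N$ steps is not of the form (1), but it is easy to examine directly. Let $B$ be the collocation matrix, $Z$ the eminence vector, and $2/\mu$ the largest column sum of $B$. The output is

$$\sum_{i<N}(I-\mu B^TB)^i\,\mu B^TZ,\qquad\text{where }\|I-\mu B^TB\|\le1.$$

For $D_n=\{x\}+n\,(0,n^{-2})$ we have $\mu\le32/n$ and $|B^TZ|\le2M$, so the output tends to zero. Yet $W_p(D_n,\{x\})\le1/n$. The output for $\{x\}$ is nonzero whenever the nonzero entries of $b(x)$ are not all equal, since then $0<\mu|b(x)|^2<2$. Thus the original construction has no stability constant independent of $k$, for any $p$.

## 6. Conclusion

Data fitting does overcome the additive barrier for every finite $p$, provided the loss is chosen to match $p$. Among accurate ridge fits on a fixed grid, the unavoidable cost has order $\sqrt{\min\{p,\log k\}/\varepsilon}$. For the bottleneck distance, no convex fit that locates features improves on square-root continuity uniformly in the number of points. We leave open whether another penalty can reduce the growth $\sqrt{\log k}$ for accurate fits that locate features.

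## References

Anonymous. Persistence B-spline grids: A stable vector representation of persistence diagrams based on LSPIA. Manuscript submitted to ICML, n.d.

Attouch, H. and Wets, R. J.-B. Quantitative stability of variational systems II. *SIAM Journal on Optimization*, 3, 1993.

Bagchi, P., Majhi, S., Mitra, A., Shiu, G., and Virk, Ž. TEMPLE: Coarse and uniform local linear embeddings of persistence measures, and which windows detect a difference. arXiv:2612.06154, 2026.

Bespamyatnikh, S., Bhattacharya, B., Kirkpatrick, D., and Segal, M. Mobile facility location. In *DIALM*, 2000.

Bubenik, P. A Hilbert space embedding of persistence diagrams and barcodes. arXiv:2608.08858, 2026.

Cortes, C. and Vapnik, V. Support-vector networks. *Machine Learning*, 20, 1995.

Daniel, J. W. The continuity of metric projections as functions of the data. *Journal of Approximation Theory*, 12, 1974.

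Divol, V. and Lacombe, T. Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. *Journal of Applied and Computational Topology*, 5, 2021.

Dong, Z., Lin, H., and Zhou, C. Persistence B-spline grids: Stable vector representation of persistence diagrams based on data fitting. arXiv:1909.08417, 2019 (revised version).

Kališnik, S. Tropical coordinates on the space of persistence barcodes. *Foundations of Computational Mathematics*, 19, 2019.

Reininghaus, J., Huber, S., Bauer, U., and Kwitt, R. A stable multi-scale kernel for topological machine learning. In *CVPR*, 2015.

Rudin, W. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.

Skraba, P. and Turner, K. Wasserstein stability for persistence diagrams. arXiv:2006.16824, 2020.

Züst, R. Some results on maps that factor through a tree. *Analysis and Geometry in Metric Spaces*, 3, 2015.

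## Supplementary Material

### A. Proofs of Lemma 4.1 and Proposition 5.1

**Multipliers.** In (2), all $\alpha_l$ and $\theta_i$ are nonnegative. A point added on the diagonal therefore has $\alpha_l=0$ and leaves the solution unchanged.

Assign each $l$ to a group $G_i$ such that $b_i(x_l)\ge1/16$. Then $\sum_{G_i}\alpha_l\le16\theta_i$. If some $l\in G_i$ has $\alpha_l>0$, then $1\ge t_l>b(x_l)\cdot\theta\ge\theta_i/16$. Consequently

$$\sum_{l\in G_i}\alpha_l\le256\qquad\text{for every }i.\tag{3}$$

For $l\in G_i$, the vector $b(x_l)$ and its first derivatives are supported on a set of at most 49 indices determined by $i$. Each index belongs to at most 49 of these sets. In particular, $\|\theta\|_\infty\le C$.

**Part 1.** By (3), $\alpha_l\le256$, which means $\rho_l\le\varepsilon$. For $D=nx$ the residual is also positive. Otherwise (2) would give $\theta=0$, and hence $\rho=t>0$.

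**Part 2.** Assume $q>1$. The case $q=1$ follows by letting $q\downarrow1$, since the objectives are 1-strongly convex and converge locally uniformly.

Move the at most $2k$ matched points linearly, with velocities $e_l$, during a unit time interval. By the implicit function theorem, $\theta$ is $C^1$ in time. Put

$$b_l=b(x_l),\qquad w_l=\psi''(\rho_l),\qquad \zeta_l=\dot t_l-\dot b_l\cdot\theta.$$

Then $|\zeta_l|\le Ch|e_l|$ by (B2). Differentiating (2) gives

$$\dot\theta=\sum_lw_l(\zeta_l-b_l\cdot\dot\theta)\,b_l+\sum_l\alpha_l\dot b_l.$$

Take the inner product with $\dot\theta$ and use $(\zeta-y)y\le\zeta^2/4$. Solving the resulting quadratic inequality yields

$$|\dot\theta|\le\frac12\Big(\sum_lw_l\zeta_l^2\Big)^{1/2}+\Big|\sum_l\alpha_l\dot b_l\Big|.\tag{4}$$

At a fixed time, form the groups and put $E_i=(\sum_{G_i}|e_l|^{2q})^{1/2q}$. We have $w_l=(256q/\varepsilon)(\alpha_l/256)^{1-1/q}$. Hölder's inequality and (3) therefore give

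$$\sum_{l\in G_i}w_l|e_l|^2\le\frac{256q}{\varepsilon}E_i^2.$$

By (3) and the bounded overlap of the index sets, $|\sum_l\alpha_l\dot b_l|^2\le Ch^2\sum_iE_i^2$. At most $\min\{2k,r\}\le2J$ groups are nonempty, so

$$\sum_iE_i^2\le(2J)^{1-1/q}\|e\|_{2q}^2.$$

Substitute these bounds into (4) and integrate over time.

**Part 3.** Take an optimal bottleneck matching, of cost $\eta$, and use primes for quantities belonging to $D'$. Both $b_l\cdot(\theta-\theta')$ and $b'_l\cdot(\theta-\theta')$ are within $Ch\eta$ of $\rho_l'-\rho_l$. Hence (2) gives

$$|\theta-\theta'|^2\le-\sum_l(\alpha_l-\alpha_l')(\rho_l-\rho_l')+Ch\eta\sum_l(\alpha_l+\alpha_l').$$

The first term is nonpositive because $\psi'$ is nondecreasing. The last sum is at most $512r\le Ch^2$ by (3). ∎

**Proof of Proposition 5.1.** Equations (2) and (4) hold with $\psi(\rho)=\frac rp|\rho/\varepsilon|^p$. Diagonal points now have $b=0$ and $t=0$, so they again have no effect.

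In the reduced basis, $t=b(x)\cdot\theta^\circ$, where the entries of $\theta^\circ$ are the Greville ordinates and lie in $[0,1]$. By (2),

$$r\sum_l|\rho_l/\varepsilon|^p=\sum_l\alpha_l\rho_l=\theta\cdot(\theta^\circ-\theta)\le r/4.$$

Thus $\|\rho\|_p\le\varepsilon$. Since the left side is nonnegative, also $|\theta|\le\sqrt r$. Hölder's inequality now gives

$$\sum_l|\alpha_l||e_l|\le\frac r\varepsilon\|e\|_p,\qquad \sum_lw_l|e_l|^2\le\frac{pr}{\varepsilon^2}\|e\|_p^2.$$

Both $|\zeta_l|$ and $|\dot b_l|$ are at most $C_h|e_l|$, so integrating (4) finishes the proof. ∎

### B. Proof of Lemma 4.2

Use coordinates $(\sigma,\tau)\in[0,1]^2$ on the given regular cell. Distances in this section are measured in these coordinates, so they are $h$ times the original distances.

**Step 1: geometry of the cell.** Put $u=b/|b|$ and $g=t/|b|$. The active part of $b$ is $\beta(\sigma)\otimes\beta(\tau)$, where $\beta$ lists the four uniform cubic pieces. We have

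$$\beta(0)=\tfrac16(1,4,1,0),\qquad\beta(\tfrac12)=\tfrac1{48}(1,23,23,1),$$

so $|\beta(0)|^2=1/2>265/576=|\beta(1/2)|^2$. Hence $|\beta|^2$ has negative derivative on some fixed closed interval $I\subset(0,1/2)$ of positive length.

There are therefore absolute constants $c_0,C_0>0$ such that $\partial_\sigma g\ge c_0$ on $I\times[0,1]$ and, on the whole cell,

$$\tfrac14\le g\le4,\qquad|\nabla g|\le C_0,\qquad C_0^{-1}|x-x'|\le|u(x)-u(x')|\le C_0|x-x'|.$$

For the lower Lipschitz bound, note that by (B3) each of $\sigma,\tau$ is a fixed linear function of $u$ divided by $\sum_iu_i\ge1$.

**Step 2: one and two sites.** Let $f_x(y)=\ell_x(|b(x)|y)$. For one or two distinct sites, the map from $\theta$ to the fitted values is onto by (B3). The subdifferential chain rule therefore applies to (1). For one site it gives

$$F(nx)=a_n(x)u(x),\qquad a_n(x)/n\in-\partial f_x(a_n(x)).$$

For $n\le4^P$, accuracy gives $|a_n-g|\le4\varepsilon$. Thus $1/5\le a_n\le5$ if $\varepsilon_0$ is small. Monotonicity of $\partial f_x$ gives $(a_n/n-a_{n'}/n')(a_n-a_{n'})\le0$, so $a_n$ is nondecreasing in $n$ in this range.

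*Claim.* Let $x\ne x'$ and $4n\le4^P$. Put $\kappa=u(x)\cdot u(x')$, $a=a_n(x)$ and $a'=a_{4n}(x')$. If $a'<\kappa a$, then

$$F(nx+nx')=\alpha u(x)+\alpha'u(x')\quad\text{with}\quad\alpha\ge\tfrac34a,\quad\alpha'\le\tfrac14a.\tag{5}$$

The optimality conditions give a representation of this form with $\alpha/n\in-\partial f_x(y)$ and $\alpha'/n\in-\partial f_{x'}(y')$. Here $y=\alpha+\kappa\alpha'$ and $y'=\kappa\alpha+\alpha'$. Comparing with the one-site conditions, monotonicity gives

$$(\alpha-a)(y-a)\le0,\qquad(\alpha'-a'/4)(y'-a')\le0.$$

In particular, $a$ lies between $\alpha$ and $y$. Suppose $\alpha'>a'/4$. Then $y'\le a'$ and $y\ge a$. But $y'=\kappa y+(1-\kappa^2)\alpha'\ge\kappa a>a'$, a contradiction. So $\alpha'\le a'/4\le a/4$, and $a\le\max\{\alpha,y\}\le\alpha+a/4$. This proves (5).

**Step 3: a ladder.** The functions $a_n$ may be very irregular at scales below $\varepsilon$, so we locate the clusters by counting. Put

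$$\delta=c_1\sqrt{\varepsilon/P},\qquad H=12\varepsilon/c_0,\qquad C_1=1+C_0/c_0.$$

We choose $c_1$ small in terms of $c_0,C_0$, and then $\varepsilon_0$ small in terms of all these constants.

Let $x_0$ be the center of $I\times[0,1]$, and put $g_0=g(x_0)$. By the intermediate value theorem, there is a point $x_1$ on the line $\tau=1/2+\delta$ with $g(x_1)=g_0$ and $|x_1-x_0|\le C_1\delta$. The two *rails* are the horizontal segments of length $H$ centered at $x_0$ and $x_1$. They lie in $I\times[0,1]$ when $\varepsilon_0$ is small.

Cut each rail into $m=\lceil H/\delta\rceil$ equal parts. Call the endpoints of these parts *vertices*, and call a pair of corresponding vertices a *row*. Join the two vertices of each interior row by a *rung*. There are fewer than $H/\delta$ rungs. So the ladder has total length at most $(2+C_1)H$, and its number of interior vertices is at most

$$2H/\delta=\frac{24}{c_0c_1}\sqrt{\varepsilon P}\le P/2.$$

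For $0\le j\le P$, define the continuous function

$$\varphi_j=a_{4^j}-g_0+j\varepsilon/P.$$

These functions increase strictly with $j$. We have $g\le g_0-6\varepsilon$ at the left ends of the rails and $g\ge g_0+6\varepsilon$ at the right ends. Hence every $\varphi_j$ is negative at the left ends and positive at the right ends.

The $P$ open sets $U_j=\{\varphi_j<0<\varphi_{j+1}\}$, for $0\le j<P$, are disjoint. At least $P/2$ of them contain no vertex. Fix one of these that meets the ladder in length at most

$$\eta=2(2+C_1)H/P\le C\varepsilon/P.$$

Call a point *high* if $\varphi_j\ge0$ there, and *low* if $\varphi_{j+1}\le0$. Every vertex is exactly one of the two. The first row is low and the last row is high.

If two consecutive rows are mixed, let $T,T'$ be their rungs. In this case $\delta/2\le H/m\le\delta$. Otherwise, the first entirely high row has an entirely low row at most two places before it. Let $T,T'$ then be the parts of the two rails between these rows. In both cases, each of $T,T'$ has a high endpoint and a low endpoint, and

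$$\frac{\delta}{2C_1}\le|x-x'|\le(C_1+2)\delta\qquad(x\in T,\ x'\in T').\tag{6}$$

Walk along $T$ from its high endpoint. Let $x_-$ be the first low point, and let $x_+$ be the last high point before it. The open segment between them lies in $U_j$, so $|x_+-x_-|\le\eta$. Choose $x'_\pm\in T'$ in the same way.

**Step 4: the switch.** Put $n=4^j$ and

$$D=nx_++nx'_-,\qquad D'=nx_-+nx'_+.$$

These diagrams have $2n\le4^P$ points and are matched with displacements at most $\eta$.

By the definition of high and low points, $a_{4n}(x'_-)\le a_n(x_+)-\varepsilon/P$. For $\kappa=u(x_+)\cdot u(x'_-)$, inequality (6) and the choice of $c_1$ give

$$(1-\kappa)\,a_n(x_+)\le\tfrac52C_0^2(C_1+2)^2\delta^2<\varepsilon/P.$$

So (5) applies to the pair $(x_+,x'_-)$. By symmetry, it also applies to $(x'_+,x_-)$.

Let $d=u(x_+)-u(x'_+)$, so that $|d|\ge c\delta$, and let $\lambda(\theta)=d\cdot\theta/|d|^2$. Then $\lambda(u(x_+))=1/2$ and $\lambda(u(x'_+))=-1/2$. Replacing $x_+$ by $x_-$, or $x'_+$ by $x'_-$, changes these values by at most $C_0\eta/|d|\le C\sqrt{\varepsilon/P}\le1/4$. By (5), with $a=a_n(x_+)\ge1/5$,

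$$\lambda(F(D))\ge\tfrac12\cdot\tfrac34a-\tfrac34\cdot\tfrac14a\ge\tfrac3{80}.$$

Likewise $\lambda(F(D'))\le-3/80$. Hence $|F(D)-F(D')|\ge\frac3{40}|d|\ge c\sqrt{\varepsilon/P}$. ∎

### C. Proof of Theorem 4.1

**Upper bound.** For $p\le2$, use Lemma 4.1 with $q=1$ and the inequality $\|e\|_2\le\|e\|_p$.

For $p>2$, take $2q=p_0=\min\{p,\,2+\log_2(k/J)\}$, so that $1\le q\le\Lambda$. A matching needs at most $2k$ pairs, and therefore

$$J^{\frac12-\frac1{p_0}}\|e\|_{p_0}\le J^{\frac12-\frac1p}\,(2k/J)^{\frac1{p_0}-\frac1p}\,\|e\|_p\le2J^{\frac12-\frac1p}\|e\|_p.$$

The last step holds because either $p_0=p$ or $p_0\ge\log_2(2k/J)$. Lemma 4.1 now gives the bound.

**Lower bound.** We may assume $L_{p,k}(F)<\infty$, which supplies the continuity needed in Lemma 4.2. Taking every fourth regular cell in each direction gives at least $c_2h^2$ cells with disjoint sets of active basis functions. Here $c_2\in(0,1/4]$ is absolute.

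Choose $K$ of these cells and an integer $1\le P\le p$ with $K4^P\le k$. Apply Lemma 4.2 in each cell, and form the unions of the resulting diagrams. The ridge objective separates over the disjoint blocks of coordinates. The two output vectors are thus at distance at least $c\sqrt{K\varepsilon/P}$. The two diagrams are at $W_p$-distance at most $(K4^P)^{1/p}\,C\varepsilon/(hP)$. Since $4^{P/p}\le4$,

$$L_{p,k}(F)\ge c\,h\,K^{\frac12-\frac1p}\sqrt{P/\varepsilon}.$$

For $p\le2$, take $K=P=1$. For $p>2$, take

$$K=\max\{1,\lfloor c_2J\rfloor\},\qquad P=\lfloor\min\{p,\log_4(k/K)\}\rfloor.$$

Then $K\asymp J$, $4K\le k$ and $P\ge\max\{1,\Lambda/8\}$. This proves the lower bound.

For the final assertion, the upper bound is Lemma 4.1 with $J\le h^2$. The lower bound follows by letting $k\to\infty$. ∎

### D. Proofs of Lemma 4.3 and Theorem 4.2

Since $W_\infty\le1$, we may assume $1/2<\gamma<1$. Put $\omega(\eta)=L\eta^\gamma$. Constants in this section may depend on the fit, $h$, $\gamma$ and the given rectangle. They do not depend on the mesh size $\delta$ introduced below.

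**Step 1: infinite multiplicity.** The vectors $\theta_n=F(nx+nx')$ have norm at most $L$, by comparison with $F(\emptyset)=0$. Divide (1) by $n$ and use lower semicontinuity. This shows that every limit point of $\theta_n$ minimizes $\ell_x(b(x)\cdot\theta)+\ell_{x'}(b(x')\cdot\theta)$. By (B3), it minimizes each term separately.

Thus $A_x=\operatorname{argmin}\ell_x$ is a nonempty closed interval. Put $K_x=\{\theta:b(x)\cdot\theta\in A_x\}$. Every $\theta\in K_x\cap K_{x'}$ satisfies $R(\theta_n)\le R(\theta)$. By strict convexity, $\theta_n$ converges to the unique minimizer $\Theta(x,x')$ of $R$ on $K_x\cap K_{x'}$.

In the same way, $F(nx)$ converges to $\Theta(x)=\Theta(x,x)$, the minimizer of $R$ on $K_x$. Passing to the limit in the Hölder bound gives $|\Theta(x)|\le\omega(t)$ and

$$|\Theta(x,x')-\Theta(y,y')|\le\omega\big(\max\{|x-y|,|x'-y'|\}\big).\tag{7}$$

So $\Theta$ and $v=R\circ\Theta$ are continuous on $\Omega$ and vanish on the diagonal.

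Suppose $v(x)>0$. Since $\Theta(x)$ minimizes $R$ on a hyperplane normal to $b(x)$, there is a scalar $\mu_x$ with

$$\mu_xb(x)\in\partial R(\Theta(x)).\tag{8}$$

We have $|\mu_x|\le C_2$ for a constant $C_2$, because $R$ is Lipschitz on bounded sets. The subgradient inequality, evaluated at zero, gives $\mu_x\,b(x)\cdot\Theta(x)\ge v(x)>0$.

**Step 2: one site dominates another.** Let $Q$ be a closed rectangle of diameter $\delta$ on which $v>0$. Let $C_b$ be a Lipschitz constant of $b$, and put $C_3=C_2C_b$ and $W=\omega(\delta)$.

*Claim.* If $x,x'\in Q$ satisfy

$$v(x)-v(x')\ge C_3\delta\,|\Theta(x)-\Theta(x')|,\qquad\max_Qv-v(x)\ge C_3\delta W,\tag{9}$$

then $\Theta(x,x')=\Theta(x)$.

The continuous function $b\cdot\Theta$ has no zero on $Q$. We may assume it is positive there, after replacing $b$ by $-b$ and each $A_y$ by $-A_y$ if necessary. Then $0<\mu_y\le C_2$ for $y\in Q$. Moreover $b(y)\cdot\Theta(y)=\min A_y$, since shrinking $\Theta(y)$ toward zero decreases $R$. By (8),

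$$b(y)\cdot\big(\Theta(y)-\Theta(y')\big)\ge\frac{v(y)-v(y')}{C_2}\qquad\text{whenever }y,y'\in Q,\ v(y)\ge v(y').\tag{10}$$

Apply (10) to $(x,x')$, and replace $b(x)$ by $b(x')$ using $|b(x)-b(x')|\le C_b\delta$. The first condition in (9) gives

$$b(x')\cdot\Theta(x)\ge b(x')\cdot\Theta(x').$$

Next let $x''$ maximize $v$ on $Q$, and put $\theta^*=\Theta(x'',x')$. Then $b(x'')\cdot\theta^*\ge b(x'')\cdot\Theta(x'')$, and $|\theta^*-\Theta(x)|\le W$ by (7). So (10) and the second condition in (9) give

$$b(x')\cdot\big(\theta^*-\Theta(x)\big)\ge\frac{v(x'')-v(x)}{C_2}-C_b\delta W\ge0.$$

Thus $b(x')\cdot\Theta(x)$ lies between two elements of the interval $A_{x'}$. Hence $\Theta(x)\in K_{x'}$, which proves the claim.

**Step 3: small variation at a typical level.** Keep $Q$ as in Step 2. An *excursion* at level $z$ is a component of $\partial Q\cap\{v>z\}$ other than the whole of $\partial Q$. It is an open arc whose endpoints $x,x'$ have level $z$. Its *gap* is $\Delta=|\Theta(x)-\Theta(x')|$, which is at most $W$. Let $m_Q$ be the image under $v$ of arc length on $\partial Q$. Its total mass is at most $4\delta$.

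Suppose $\Delta>0$ and $z\le\max_Qv-3C_3\delta W$. Put $d=2C_3\delta\Delta$ and $\eta=m_Q((z,z+d])$. We claim that

$$\Delta\le3\,\omega(\eta).\tag{11}$$

We may assume $\omega(\eta)<\Delta$. By (7), the arc is then longer than $\eta$, so it reaches level $z+d$. Let $y$ and $y'$ be the first points of that level met from $x$ and from $x'$, respectively. Then $|x-y|\le\eta$ and $|x'-y'|\le\eta$.

In particular, $|\Theta(y)-\Theta(x')|$ and $|\Theta(y')-\Theta(x)|$ are at most $2\Delta$. So (9) holds for both $(y,x')$ and $(y',x)$. By Step 2 and (7),

$$|\Theta(y)-\Theta(y')|=|\Theta(y,x')-\Theta(x,y')|\le\omega(\eta).$$

The triangle inequality now gives (11).

Define $m_Q^*(z)=\sup_{d>0}m_Q((z,z+d])/d$. Inequality (11) implies $\Delta\le C(\delta\,m_Q^*(z))^{\gamma/(1-\gamma)}$. Let $E_Q$ be the interval of length $3C_3\delta W$ ending at $\max_Qv$. Every gap at any level $z$ is therefore at most

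$$w_Q(z)=W\,\mathbf 1_{E_Q}(z)+\min\big\{W,\ C(\delta\,m_Q^*(z))^{\gamma/(1-\gamma)}\big\}.$$

By the Hardy–Littlewood inequality for finite measures (Rudin, 1987, Theorem 7.4), the set $\{m_Q^*>\lambda\}$ has Lebesgue measure at most $C\,m_Q(\mathbb R)/\lambda$. Since $\gamma>1/2$, it follows that

$$\int w_Q(z)\,dz\le C\delta W^2+C\delta^2\int_0^W\xi^{1-1/\gamma}\,d\xi\le C\delta^{1+2\gamma}.\tag{12}$$

**Step 4: summing over the rectangle.** Let $\Pi$ be the rectangle in Lemma 4.3. Choose $z_0>0$ with $v>2z_0$ on its top side. Let $X_L$ and $X_R$ be the images under $\Theta$ of the points on its left and right sides where $z_0\le v\le2z_0$. These sets are compact and do not contain zero, so it suffices to show that they meet.

Suppose they are disjoint. Choose a Lipschitz function $\chi$ on $\mathbb R^r$ that equals 1 on $X_L$ and 0 on $X_R$. Divide $\Pi$ into a grid of $O(\delta^{-2})$ congruent rectangles of diameter $\delta$. For small $\delta$, we have $v>0$ on every grid rectangle that meets $\{v\ge z_0\}$. Call these rectangles *active*.

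Fix $z\in[z_0,2z_0]$, and let $e$ be an oriented grid edge from $y_0$ to $y_1$. If $v>z$ on all of $e$, put $\iota(e)=0$. Otherwise, let $x_0$ and $x_1$ be the first and last points of $e$ with $v\le z$, and put

$$\iota(e)=\mathbf 1_{\{v(y_0)>z\}}\,\chi(\Theta(x_0))-\mathbf 1_{\{v(y_1)>z\}}\,\chi(\Theta(x_1)).$$

Reversing an edge changes the sign of $\iota$.

Around a grid rectangle $Q$, the terms pair up as the endpoints of the excursions that contain a corner. There are at most four such excursions. So the sum of $\iota$ around $Q$ has absolute value at most $4\operatorname{Lip}(\chi)\,w_Q(z)$ if $Q$ is active, and it is zero otherwise.

Now sum counterclockwise around all grid rectangles. Interior edges cancel. The top, bottom and right sides of $\Pi$ contribute zero. On the left side, $\iota(e)=\mathbf 1_{\{v(y_0)>z\}}-\mathbf 1_{\{v(y_1)>z\}}$, and these terms telescope to 1. Hence

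$$1\le4\operatorname{Lip}(\chi)\sum_{Q\text{ active}}w_Q(z).$$

Integrating over $[z_0,2z_0]$ and using (12) gives $z_0\le C\delta^{2\gamma-1}$. This is false for small $\delta$, which proves Lemma 4.3. ∎

**Proof of Theorem 4.2.** Suppose $F$ is $\gamma$-Hölder with $\gamma>1/2$. By Step 1, $\Theta(x)=0$ exactly when $0\in A_x$. In that case $F(\{x\})=0$.

If $F$ locates features, then $\Theta$ is nowhere zero on the top side of $\Omega$. Lemma 4.3, applied to $\Omega$, gives a nonzero vector supported on each of two disjoint sets of coordinates. This is impossible.

If $F$ is nonconstant, then $0\notin A_x$ for some $x$, since otherwise zero would minimize every term of (1). By continuity, $\Theta$ is nowhere zero on a short horizontal segment containing that point. Lemma 4.3 gives $y\ne y'$ with $\Theta(y)=\Theta(y')\ne0$. If $R$ is differentiable, (8) forces $\mu_yb(y)=\mu_{y'}b(y')$ with nonzero scalars. This contradicts (B3).

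Finally, a power fit has a differentiable penalty, and $F_{q,\varepsilon}(nx)$ is a positive multiple of $b(x)$. It is therefore nonconstant and locates features. It is $1/2$-Hölder by Lemma 4.1. ∎
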